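# Outliers That Hold Clusters Together

Claude

*Autonomous unpublished manuscript*

### (Outlier to Outlier-Free Reductions under Pairwise Constraints)

**Abstract.** Jaiswal and Kumar reduce constrained $k$-median and $k$-means with $m$ outliers to the outlier-free problem. Their reduction replaces an outlier by a nearby point, so it requires constraints that count points without naming them. We ask whether a reduction exists for *must-link* and *cannot-link* constraints, which name pairs of points. Here a point may be worth discarding only because of the links it carries. For must-links, we give a deterministic reduction to $\left(\frac{k+m}{\varepsilon}\right)^{O(m)}$ outlier-free instances that loses a factor of $1+\varepsilon$. We also give a reduction for both kinds of links when $k=2$. For $k\ge 3$, feasibility is NP-hard even without outliers. We obtain the following FPT algorithms (*in the parameters $k$ and $m$*), to our knowledge the first for these problems:

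- $(1+2/e+\varepsilon)$- and $(1+8/e+\varepsilon)$-approximations for metric $k$-median and $k$-means with must-links and outliers. Both ratios are optimal under Gap-ETH.
- A $(1+\varepsilon)$-approximation for Euclidean $k$-means with must-links and outliers.
- A $(1+\varepsilon)$-approximation for Euclidean $2$-means with must-links, cannot-links and outliers.

Capacities and must-links thus each admit a reduction. We show that their combination admits none unless FPT = W[1], but admits one if capacities may be exceeded by a factor of $1+\varepsilon$.

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers that minimize the total distance, or squared distance, from the data points to their centers. In the *outlier* version, up to $m$ points may be discarded first. Jaiswal and Kumar [JK23] showed that a large class of constrained outlier problems reduces to solving $\left(\frac{k+m}{\varepsilon}\right)^{O(m)}$ outlier-free instances. Their constraints depend on the centers and on the cluster sizes. A labelled extension also counts the points of each label, at an extra factor of $\ell^{O(m)}$ for $\ell$ labels.

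The standard constraints of semi-supervised clustering are of a different kind [WCRS01]. A *must-link* requires two given points to share a cluster, and a *cannot-link* forbids it. Outliers are especially harmful here. Must-links are transitive, so one corrupt record that is linked to two groups merges them.

Known reductions do not find such a record. Consider a path of $n$ must-linked points whose first half lies at $0$ and whose second half lies at $1$, with $k=2$ and $m=1$. Discarding either of the two middle points gives cost zero, and every other choice gives positive cost. Distance-based sampling cannot distinguish these points from the others, and even a point at the same location cannot replace them. Giving every point its own label yields only the trivial bound $n^{O(m)}$.

We show that a short list of candidate outlier sets nevertheless exists for every must-link graph, and can be found efficiently.

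### 1.1 Preliminaries

Let $(\mathcal X,D)$ be a metric space containing a set $X$ of $n$ input points, which may coincide, and a set $F$ of possible centers. Let $z=1$ for $k$-median and $z=2$ for $k$-means. We assume $m\ge1$ and $0<\varepsilon\le 1$. We also assume $n>k+m$, since otherwise we can list all outlier sets.

A *clustering* $(S,\chi,\Phi)$ consists of:

- a set $S\subseteq X$ of at most $m$ outliers;
- an assignment $\chi:X\setminus S\to[k]$, where clusters may be empty;
- centers $\Phi=(f_1,\dots,f_k)$.

Its cost is $\sum_{x\notin S}D^z(x,f_{\chi(x)})$. It is *consistent* if it satisfies every link with both ends outside $S$. The goal is a cheapest consistent clustering with $\Phi\in F^k$ and $\mathsf{check}(\Phi)=1$. Here $\mathsf{check}$ is an arbitrary condition on the centers, such as independence in a matroid. The outlier-free version requires $S=\emptyset$.

When there are only must-links, they form a graph $G$ on $X$. The best consistent assignment then costs
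$$\mathsf{cost}(S,\Phi):=\sum_{K\text{ component of }G-S}\ \min_{f\in\Phi}\sum_{x\in K}D^z(x,f).$$
We use this notation for center sets $\Phi$ of any finite size.

For a vertex set $U$ in a graph, $N(U)$ denotes the set of its neighbours outside $U$. Weight functions are non-negative, and $w(U)=\sum_{x\in U}w(x)$. For non-negative reals and $0<\eta\le1$, we shall use
$$(a_1+\dots+a_t)^z\le t\,(a_1^z+\dots+a_t^z),\qquad (a+b)^z\le(1+\eta)a^z+\tfrac2\eta\, b^z. \tag{1}$$

### 1.2 Our results

**Theorem 1 (Main Theorem).** *Given $X$, a must-link graph $G$, and $k,m,\varepsilon$, one can deterministically compute a list $\mathcal L$ of at most $q=\left(\frac{k+m}{\varepsilon}\right)^{O(m)}$ subsets of $X$, each of size at most $m$, in time $q\cdot n^{O(1)}$, with the following property. For every $S\subseteq X$ with $|S|\le m$ and every $\Phi\in\mathcal X^k$, some $S'\in\mathcal L$ satisfies*
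$$\mathsf{cost}(S',\Phi)\le(1+\varepsilon)\,\mathsf{cost}(S,\Phi).$$

Running an outlier-free $\alpha$-approximation algorithm on $X\setminus S'$ for each $S'\in\mathcal L$ therefore gives an $\alpha(1+\varepsilon)$-approximation with outliers. The list depends on neither $F$ nor $\mathsf{check}$. A longer list also handles cannot-links and upper bounds on cluster sizes.

**Theorem 2 (Main Theorem: cannot-links and capacities).** *Suppose that $k=2$ or that there are no cannot-links. One can deterministically compute a list of at most $q'=((k+m)\log n)^{O(k)}\left(\frac{k+m}{\varepsilon}\right)^{O(m)}$ sets, in time $q'\cdot n^{O(1)}$, with the following property. For every consistent clustering $(S,\chi,\Phi)$, there is a consistent clustering $(S',\chi',\Phi)$ such that $S'$ is in the list, the cost is at most $1+\varepsilon$ times as large, and $|\chi'^{-1}(i)|\le(1+\varepsilon)|\chi^{-1}(i)|$ for all $i$.*

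This reduction is FPT because $(\log n)^{O(k)}\le k^{O(k)}n$. For $k\ge3$, cannot-links express graph $k$-colouring, so even outlier-free feasibility is NP-hard. The next theorem shows that both factors of $1+\varepsilon$ are needed.

**Theorem 3.** *Consider instances with only must-links, $k=2$ and $|F|=2$.*

*(a) Solving the outlier version exactly is W[1]-hard in the parameter $m$. Under ETH, no $(1+\varepsilon)$-approximation runs in time $f(m)(n/\varepsilon)^{o(m)}$.*

*(b) With hard capacities, even deciding feasibility is W[1]-hard in the parameter $m$.*

*In both cases, the outlier-free version can be solved exactly in polynomial time.*

The applications in the abstract follow by supplying outlier-free algorithms, some of which are randomized.

1. *General metrics.* Replace each must-link component $K$ by $|K|$ copies of a new client, at distance $\big(\frac1{|K|}\sum_{x\in K}D^z(x,f)\big)^{1/z}$ from each $f\in F$. These distances come from a metric, namely the $z$-Wasserstein metric on the uniform distributions over the components and the point masses at $F$. Costs are unchanged. We can therefore use the FPT $(1+2/e+\varepsilon)$- and $(1+8/e+\varepsilon)$-approximations of [CGKLL19]. That paper proves these ratios optimal under Gap-ETH, without links or outliers.

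2. *Euclidean $k$-means.* Moving each point to the centroid of its component decreases the cost of every consistent solution by the same amount. The FPT $(1+\varepsilon)$-approximation of [KSS10] then applies.

3. *Euclidean $2$-means with both kinds of links.* The algorithm of [BJK18] lists $2^{\tilde O(k/\varepsilon)}$ center tuples in FPT time. For any fixed partition, with probability at least $1/2$, some tuple serves it within a factor $1+\varepsilon$ of its optimal cost. For each listed pair of centers, we choose the cheaper of the at most two consistent assignments of each component of the link graph.

### 1.3 Comparison with earlier work

Approximation-preserving outlier reductions were given for Euclidean $k$-means in [BGJK20] and for general metrics in [AISX23]. They were extended to size and label constraints in [JK23] and, for capacitated and fair clustering, in [DGI23]. For unconstrained $k$-median, Zhang et al. [ZPL+26] lowered the number of instances to $(k/m+1/\varepsilon)^{O(m)}$. We do not improve their bound in that case. None of these reductions uses a link graph, and the path example shows that a list which ignores the links needs $\Omega(n)$ members. Theorem 1 achieves the bound of [JK23] for arbitrary must-links.

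A second approach lists candidate *centers* and solves an assignment problem for each candidate [GJK20, ZHF24]. Without links, the best outliers for given centers are just the farthest points. With links, this step is itself W[1]-hard by Theorem 3(a). Approximation algorithms for links without outliers have been studied, for example for $k$-center in [GJL+24].

Our proofs build on several known ideas. The auxiliary solution with $k+m$ centers comes from [BGJK20, AISX23, JK23], and Claim 4 is a sensitivity bound in the style of [LS10]. Enlarging a component without enlarging its boundary, and measuring progress by a flow value, come from the theory of important separators [Mar06, CLL09]. Covering unknown pieces of a graph by listed supersets appears in [GLL+19]. Raising a flow by guessing a vertex outside the unknown set is the idea behind the local cut algorithm of [FNY+20]. Our test sets resemble the sample sets of [FM06, ALLS24], and the gadget in Theorem 3 is essentially from [Mar06]. The new ingredients are the weighted covering statement in Lemma 1, and its use when the centers, and hence the costs, are unknown.

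### 1.4 Our Techniques

We look for replacements for the *components* of $G-S$, and let these determine the outliers. Suppose that $R$ contains a component $K$ and $|N(R)|\le|N(K)|$. We can discard $N(R)$ in place of $N(K)$ and send all of $R$ to the center of $K$. No other component grows, so the only new cost comes from $R\setminus K$.

Given a vertex of $K$ and a weight function, we list few sets $R$, one of which makes $R\setminus K$ light (Lemma 1). The exponent in the size of this list is linear in $|N(K)|$. We can therefore peel off components one at a time with total exponent $O(m)$ (Lemma 2).

Ideally, the weight of a point would be its cost at the unknown center of $K$. Since weights only measure the error, a crude estimate suffices. We construct a menu of $\mathrm{poly}(k,m,1/\varepsilon)$ weight functions that contains an adequate estimate for every center (Lemma 3). The menu depends on the scale of the optimal cost, and a final pruning step removes the resulting dependence on $n$ (Lemma 5).

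Section 2 gives the algorithm. Section 3 proves Theorem 1, followed by Theorems 2 and 3.

## 2 Algorithm

We first describe two graph procedures, and then the reduction that uses them.

**Containers.** Let $H=(V,E)$ be a graph with vertex weights $w$. Fix $s\in V$, an integer $j\ge1$ and $\delta\in(0,1]$, and set $\tau=\delta/(10j^2)$.

A *state* is a triple $(A,B,Z)$ of disjoint vertex sets with $s\in A$. A *region* of this state is a set $U$ with $A\subseteq U\subseteq V\setminus(B\cup Z)$. Its boundary is $\partial U=N(U)\setminus Z$. Let $\lambda$ be the minimum boundary size of a region, and call a region *tight* if it attains $\lambda$. Boundary size is submodular:
$$|\partial(U\cup U')|+|\partial(U\cap U')|\le|\partial U|+|\partial U'|. \tag{2}$$
Hence tight regions are closed under intersection. Let $U_0$ be the least tight region, and let $A_0=A$.

Suppose $\lambda>0$. By Menger's theorem, $H-Z-A$ has $\lambda$ vertex-disjoint paths from $\partial A$ to $B$. Fix one of them, $P=(v_1,v_2,\dots)$. The boundary of a tight region meets each of these paths exactly once, so the region meets $P$ in a proper prefix. Let $h$ be the largest length of such a prefix.

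For $1\le i\le h$, let $A_i=A\cup\{v_i\}$, and let $U_i$ be the least tight region containing $v_i$. Then $U_0\subseteq\dots\subseteq U_h$, and each $U_i$ can be found by a maximum flow computation. The *breakpoints* are the following indices:

- the index $h$;
- for each integer $0\le l\le\lceil4/\tau\rceil$, the largest $i\le h$ with $w(U_i)\le l\tau$, if there is one.

For a set $U$, fix a rooted spanning forest of $H[U]$. Repeatedly choose a deepest vertex whose remaining subtree weighs more than $\tau w(U)$, and remove that subtree. The chosen vertices form the *test set* $T(U)$. We have $|T(U)|\le1/\tau$, and deleting $T(U)$ from the forest leaves pieces of weight at most $\tau w(U)$ each.

> **Algorithm 1: $\mathsf{Contain}(H,s,w,j,\delta)$.** Call $\mathsf{Visit}(\{s\},\emptyset,\emptyset)$, where $\mathsf{Visit}(A,B,Z)$ does the following.
>
> 1. If $A,B,Z$ are not disjoint, or $\lambda+|Z|>j$, return.
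> 2. If $\lambda=0$, output $U_0$, call $\mathsf{Visit}(A,B\cup\{y\},Z)$ for each $y\in T(U_0)$, and return.
> 3. Call $\mathsf{Visit}(A\cup\{v_{h+1}\},B,Z)$.
> 4. For each $a<h$ that is a breakpoint or equals $-1$, and each $y\in T(U_{a+1})$, call $\mathsf{Visit}(A_{a+1},B\cup\{y\},Z)$.
> 5. For each breakpoint $b$, call $\mathsf{Visit}(A,B\setminus\{v_{b+1}\},Z\cup\{v_{b+1}\})$.

**Peeling.** A *menu* $\mathcal W$ is a non-empty finite set of weight functions on $V$. A set $Q$ is *heavy* if $w(Q)>\delta/m$ for every $w\in\mathcal W$.

> **Algorithm 2: $\mathsf{Peel}(H,\mathcal W,m,\delta)$.** Call $\mathsf{Step}(V,\emptyset,m)$, where $\mathsf{Step}(W,S',t)$ does the following. Neighbourhoods are taken in $H[W]$.
>
> 1. Output $S'$. If $t=0$, or $H[W]$ has more than $m+m/\delta$ heavy components, return.
> 2. For each heavy component, choose one vertex $s$ in it and perform lines 3 and 4.
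> 3. Call $\mathsf{Step}(W\setminus\{s\},\,S'\cup\{s\},\,t-1)$.
> 4. For each $w\in\mathcal W$, $j\in[t]$ and $R\in\mathsf{Contain}(H[W],s,w,j,\delta/m)$, call $\mathsf{Step}(W\setminus(R\cup N(R)),\,S'\cup N(R),\,t-j)$.

**The reduction.** Ignoring the links, compute a set $C\subseteq X$ of at most $k+m$ centers whose cost $M=\sum_xD^z(x,C)$ is within a constant factor $\beta\ge1$ of that of the best $k+m$ centers in $\mathcal X$. Local search does this in deterministic polynomial time [AGK+04, GT08], since restricting centers to $X$ loses a factor of at most $2^z$.

Let $c(x)$ be a center of $C$ nearest to $x$, and let $V_c=\{x:c(x)=c\}$. Define
$$\sigma(x)=\frac{D^z(x,C)}{M}+\frac{m+1}{|V_{c(x)}|},$$
where $0/0=0$. Then $\sigma(X)\le1+(m+1)(k+m)$. Set
$$\eta=\frac{\varepsilon}{50},\qquad \gamma=\frac{\eta^2}{1152\beta k},\qquad \Gamma=\sigma(X)+\frac{22\beta}{\eta^2},\qquad X_{\rm far}=\Big\{x:\sigma(x)>\frac{\eta}{6\beta m}\Big\}.$$

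The set of radii $\mathsf{Rad}$ consists of all distances between points of $C$, including $0$, and all $r\in2^{\mathbb Z}$ such that
$$r^z\cdot|\{x:D(x,C)\ge r\}|>\gamma M. \tag{3}$$
Write $\langle u\rangle=\min\{1,\max\{u,1/n\}\}$. For a *scale* $\Lambda\in2^{\mathbb Z}$, the menu $\mathcal W_\Lambda$ consists of the functions
$$w_{g,r}(x)=\sigma(x)+\Big\langle\frac{D^z(c(x),g)}{\Lambda}\Big\rangle+\Big\langle\frac{r^z}{\Lambda}\Big\rangle\qquad(g\in C,\ r\in\mathsf{Rad}).$$

> **Algorithm 3: Listing outlier sets under must-links.**
>
> 1. For each distinct menu $\mathcal W_\Lambda$, compute $\mathcal L_\Lambda=\mathsf{Peel}\big(G,\ \{w/\Gamma:w\in\mathcal W_\Lambda\},\ m,\ \eta/(1024\beta\Gamma)\big)$.
> 2. For each $Y\subseteq X_{\rm far}$ that is contained in some member of $\bigcup_\Lambda\mathcal L_\Lambda$, perform lines 3 and 4.
> 3. Among these members, let $S_Y\supseteq Y$ minimize $\mathsf{cost}(S_Y,C)$, and let $\theta_Y$ be this cost. Add $S_Y$ to $\mathcal L$.
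> 4. Add all of $\mathcal L_\Lambda$ to $\mathcal L$ for every scale with $\theta_Y/(18\beta)\le\Lambda\le\theta_Y/\eta^2$.
> 5. Output $\mathcal L$.

## 3 Analysis

We begin with Algorithm 1.

**Lemma 1.** *$\mathsf{Contain}(H,s,w,j,\delta)$ runs in time $(2j/\delta)^{O(j)}|V|^{O(1)}$ and outputs at most $(2j/\delta)^{O(j)}$ sets $R$, each with $|N(R)|\le j$. For every connected set $K\ni s$ with $|N(K)|\le j$ and $w(K)\le1$, some output satisfies $R\supseteq K$ and $w(R\setminus K)\le\delta$.*

*Proof.* Every output has $N(R)\subseteq Z$ and $|Z|\le j$.

Each recursive call on a valid state increases $\lambda+2|Z|$. In all cases, a region of the new state is a region of the old one. In lines 2–4 it cannot be an old tight region, so $\lambda$ increases. In line 5 its boundary shrinks by at most one vertex, while $|Z|$ increases by one. States that pass line 1 have $\lambda+2|Z|\le2j$ and make $O(\tau^{-2})$ calls each. This proves the bounds on size and time.

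Now fix $K$. Call a state *good* if it has a region $K^*\supseteq K$ with
$$|\partial K^*|+|Z|\le j\qquad\text{and}\qquad w(K^*\setminus K)\le5j\tau|Z|.$$
The initial state is good with $K^*=K$. A good state passes line 1 and has $w(K^*)\le2$.

**Claim 1.** *In a good state, if $T(U_i)\subseteq K^*$, then $w(U_i)\le4$ and $w(U_i\setminus K^*)\le4j\tau$.*

*Proof.* Every component of $H[U_i]$ meets $A$. Indeed, a component that avoids $A$ also avoids $v_1,\dots,v_i$, and removing it would contradict the minimality of $U_i$.

Each piece of the spanning forest minus $T(U_i)$ therefore contains a vertex of $A$ or is adjacent to a vertex of $T(U_i)$. Both sets lie in $K^*$. So a piece that is not contained in $K^*$ contains a vertex of $\partial K^*$, and there are at most $j$ such pieces. Thus $w(U_i\setminus K^*)\le j\tau w(U_i)\le w(U_i)/2$. This gives $w(U_i)\le2w(K^*)\le4$, and the claim follows. ∎

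We show that a good state either outputs the required set or calls another good state. As the recursion is finite, this proves the lemma.

Suppose $\lambda=0$. If some $y\in T(U_0)$ lies outside $K^*$, the corresponding call in line 2 is good. Otherwise Claim 1 gives $w(U_0\setminus K)\le4j\tau+5j^2\tau\le\delta$. Moreover $K\subseteq U_0$, because $K$ is connected, contains $s$, and avoids $Z\supseteq N(U_0)$.

Suppose $\lambda>0$. Let $a$ be the largest breakpoint with $v_{a+1}\in K^*$, or $a=-1$ if there is none. If $a=h$, the call in line 3 is good. If $a<h$ and some $y\in T(U_{a+1})$ lies outside $K^*$, the corresponding call in line 4 is good.

In the remaining case, Claim 1 applies to $U_{a+1}$. Let $b$ be the breakpoint for $l=\lceil w(U_{a+1})/\tau\rceil$. Then $b>a$ and $w(U_b)\le w(U_{a+1})+\tau$, so $w(U_b\setminus K^*)\le5j\tau$. By the choice of $a$, we have $v_{b+1}\notin K^*$. Also $v_{b+1}\notin U_b$, since otherwise $b<h$ and $U_{b+1}=U_b$, contradicting the definition of $b$.

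Hence $v_{b+1}$ lies in the boundary of $K^*\cup U_b$. Since $K^*\cap U_b$ is a region and $U_b$ is tight, (2) gives $|\partial(K^*\cup U_b)|\le|\partial K^*|$. Moving $v_{b+1}$ into $Z$ removes it from this boundary. So the call for $b$ in line 5 is good, with region $K^*\cup U_b$. ∎

We turn to Algorithm 2. A *target* consists of a set $S$ of at most $m$ vertices and a function $w_K\in\mathcal W$ for each component $K$ of $H-S$, such that $\sum_Kw_K(K)\le1$. The *excess* of a set $Q$ with respect to the target is
$$\mathsf{exc}(Q)=\min\Big\{\min_Kw_K(Q\setminus K),\ \min_{w\in\mathcal W}w(Q)\Big\}.$$
If the minimum is attained by a term $w_K(Q\setminus K)$, we say that the points of $Q\setminus K$ are *charged*. Otherwise all points of $Q$ are charged.

**Lemma 2.** *$\mathsf{Peel}(H,\mathcal W,m,\delta)$ outputs at most $(2m|\mathcal W|/\delta)^{O(m)}$ sets, each of size at most $m$. Its running time is at most this bound times $|V|^{O(1)}$. For every target, there is an output $S'$ such that the components of $H-S'$ have total excess at most $\delta$.*

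*Proof.* We always have $|S'|\le m-t$. By Lemma 1, a call has at most $p^j$ children that decrease $t$ by $j$, where $p=(2m|\mathcal W|/\delta)^{O(1)}$. By induction on $t$, a call with budget $t$ generates at most $(2p)^t$ calls, including itself. This gives the bounds on size and time.

Fix a target. We follow a branch of the recursion on which:

- $|S\cap W|\le t$;
- the sets $R$ removed so far have total excess at most $(m-t)\delta/m$.

A component of $H[W]$ that avoids $S$ lies inside a component $K$ of $H-S$. Since $\sum_Kw_K(K)\le1$, at most $m/\delta$ such components are heavy. At most $t$ components meet $S$. So there are at most $m+m/\delta$ heavy components.

Suppose that some heavy component meets $S$. Then $t\ge1$, and line 2 chooses a vertex $s$ in this component. If $s\in S$, we follow line 3. Otherwise, let $K'$ be the component of $s$ in $H[W]-S$, and let $K\supseteq K'$ be its component in $H-S$. In $H[W]$, the set $N(K')$ is a non-empty subset of $S\cap W$. Let $j=|N(K')|\le t$.

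Lemma 1, with weights $w_K$, provides $R\supseteq K'$ with $\mathsf{exc}(R)\le w_K(R\setminus K')\le\delta/m$. We follow the corresponding call in line 4. It removes at least $j$ vertices of $S$ from $W$, because $N(K')\subseteq R\cup N(R)$. Both invariants are preserved.

Eventually no heavy component meets $S$. The components of $H[W]$ that avoid $S$ then have excess zero, and each of the at most $t$ others has excess at most $\delta/m$. Every removed set $R$ is a union of components of $H-S'$. Their total excess is at most $\mathsf{exc}(R)$, since each can use the term that attains $\mathsf{exc}(R)$. So the current $S'$ has total excess at most $\delta$. ∎

We now analyze Algorithm 3.

**Claim 2.** *Algorithm 3 satisfies the size and time bounds of Theorem 1.*

*Proof.* The left side of (3), summed over $r\in2^{\mathbb Z}$, is at most $2M$. Hence $|\mathsf{Rad}|\le(k+m)^2+2/\gamma$. A radius satisfying (3) has $\gamma M/n<r^z\le M$, so these radii are easy to enumerate. Also $|X_{\rm far}|\le6\beta m\,\sigma(X)/\eta$.

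Thus $|\mathcal W_\Lambda|$, $\Gamma$ and $|X_{\rm far}|$ are polynomial in $(k+m)/\varepsilon$. Both $|\mathcal L_\Lambda|$ and the number of sets $Y$ are then $\left(\frac{k+m}\varepsilon\right)^{O(m)}$. Line 4 uses $O(\log(1/\eta))$ scales for each $Y$.

Finally, a menu depends on $\Lambda$ only through the values $\langle r^z/\Lambda\rangle$ for $r\in\mathsf{Rad}$. Each of them changes at only $O(\log n)$ consecutive scales. So line 1 considers $O(|\mathsf{Rad}|\log n)$ menus. ∎

Fix $S$ and $\Phi$ as in Theorem 1, and any scale $\Lambda\ge\mathsf{cost}(S,\Phi)$. For $x\notin S$, let $f(x)\in\Phi$ be the center that serves the component of $x$.

**Claim 3.** *$M\le\beta\Lambda$.*

*Proof.* The set $S\cup\Phi$ has at most $k+m$ points, and $\sum_xD^z(x,S\cup\Phi)\le\Lambda$. ∎

**Claim 4.** *If $\sigma(x)<1$, then $D^z(x,\Phi)\le6\beta\Lambda\,\sigma(x)$.*

*Proof.* Let $V=V_{c(x)}$. We have $|V|>m+1$, so $|V\setminus S|\ge|V|/(m+1)$. Every $y\in V\setminus S$ satisfies $D(x,\Phi)\le D(x,C)+D(y,C)+D(y,\Phi)$. Applying (1) and averaging over $y$ gives
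$$D^z(x,\Phi)\le3D^z(x,C)+3(M+\Lambda)\frac{m+1}{|V|}\le6\beta\Lambda\,\sigma(x).\qquad∎$$

Say that $w$ *dominates* a center $f$ if $D^z(x,f)\le1024\beta\Lambda\,w(x)$ for all $x\in X$ with $w(x)<1$.

**Lemma 3.** *Every $w\in\mathcal W_\Lambda$ dominates some center in $\Phi$. Moreover, for each $f\in\Phi$, one can choose $\hat f\in\Phi$ and $w_f\in\mathcal W_\Lambda$ dominating $\hat f$, so that*
$$\sum_{x\notin S}w_{f(x)}(x)\le\Gamma\qquad\text{and}\qquad\sum_{x\notin S}D^z\big(x,\widehat{f(x)}\big)\le\mathsf{cost}(S,\Phi)+10\eta\Lambda.$$

*Proof.* The function $w_{g,r}$ dominates any center $f'$ that satisfies
$$D(x,f')\le3D(x,g)+2D(x,\Phi)+16r\quad\text{for all }x\in X. \tag{4}$$
Indeed, $D(x,g)\le D(x,C)+D(c(x),g)$, so (1) gives
$$D^z(x,f')\le36D^z(x,C)+36D^z(c(x),g)+16D^z(x,\Phi)+1024r^z.$$
If $w_{g,r}(x)<1$, then neither bracket in $w_{g,r}(x)$ was truncated at $1$, and Claim 4 applies. The first and third terms total at most $132\beta\Lambda\sigma(x)$, and domination follows.

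The center of $\Phi$ nearest to $g$ is within $D(x,g)+D(g,\Phi)\le2D(x,g)+D(x,\Phi)$ of any $x$. It satisfies (4) for every $r$, which proves the first statement.

Now fix $f\in\Phi$. Let $g\in C$ be nearest to $f$, and let $\rho=D(f,g)$. We set $w_f=w_{g,r}$ and choose $\hat f$ by the first case that applies.

- **(a)** Some $r\in\mathsf{Rad}$ lies in $[\rho/16,\rho/\eta]$. Use this $r$, and let $\hat f=f$. Then (4) holds because $D(x,f)\le D(x,g)+\rho$.
- **(b)** $D(g,\Phi)\ge\rho/2$. Let $r=0$ and $\hat f=f$. Then (4) holds because $\rho\le2D(x,g)+2D(x,\Phi)$.
- **(c)** Otherwise, let $r=0$, and let $\hat f$ be the center of $\Phi$ nearest to $g$.

*Total weight.* For $x\notin S$, put $u(x)=D(x,f(x))+D(x,C)$. If $f(x)=f$, then $\rho\le D(f,c(x))\le u(x)$. Together with (1) and Claim 3, this gives
$$\rho\le u(x),\qquad D(c(x),g)\le2u(x),\qquad\sum_{x\notin S}u(x)^z\le4\beta\Lambda. \tag{5}$$
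In every case $r\le\rho/\eta$. Since $\langle u\rangle\le u+1/n$, the total weight is at most $\sigma(X)+2+4\beta(4+\eta^{-2})\le\Gamma$.

*Cost.* Only case (c) changes the center. In this case $D(g,\hat f)<\rho/2$ and $D(f,\hat f)<3\rho/2$. As (a) fails and $D(c(x),g)\in\mathsf{Rad}$, every $x$ with $f(x)=f$ is of one of three types.

1. $D(x,C)<\rho/8$ and $D(c(x),g)<\rho/16$. Then $D(x,g)<\rho/4$, so $D(x,\hat f)<3\rho/4<D(x,f)$.
2. $D(x,C)<\rho/8$ and $D(c(x),g)>\rho/\eta$. Then $D(x,f)\ge\rho/\eta-9\rho/8\ge\rho/(2\eta)$. Hence $D^z(x,\hat f)\le(1+3\eta)^zD^z(x,f)\le(1+9\eta)D^z(x,f)$.
3. $D(x,C)\ge\rho/8$. Let $r'$ be the power of two in $(\rho/16,\rho/8]$. It does not satisfy (3), so there are at most $\gamma M/r'^z$ such points. Since $D(f,\hat f)<24r'$, (1) gives $D^z(x,\hat f)\le(1+\eta)D^z(x,f)+1152\,r'^z/\eta$. The additive terms total at most $1152\gamma\beta\Lambda/\eta=\eta\Lambda/k$.

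Summing over the $k$ centers bounds the new cost by $(1+9\eta)\mathsf{cost}(S,\Phi)+\eta\Lambda$. ∎

**Lemma 4.** *Some $S'\in\mathcal L_\Lambda$ satisfies $\mathsf{cost}(S',\Phi)\le\mathsf{cost}(S,\Phi)+11\eta\Lambda$.*

*Proof.* For a component $K$ of $G-S$ served by $f$, let $w_K=w_f/\Gamma$. By Lemma 3, this defines a target. Let $S'$ be the output given by Lemma 2, and consider a component $Q$ of $G-S'$.

If $\mathsf{exc}(Q)=w_K(Q\setminus K)$, send $Q$ to $\hat f$, where $f$ serves $K$. Otherwise $\mathsf{exc}(Q)=w(Q)/\Gamma$ for some $w\in\mathcal W_\Lambda$, and we send $Q$ to a center that $w$ dominates.

Each uncharged point $x$ goes to $\widehat{f(x)}$, so these points cost at most $\mathsf{cost}(S,\Phi)+10\eta\Lambda$. The charged points have total unscaled weight at most $\eta/(1024\beta)<1$. By domination, they cost at most $\eta\Lambda$. ∎

It remains to show that lines 2–4 of Algorithm 3 keep a good set.

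**Lemma 5.** *Some $S''\in\mathcal L$ satisfies $\mathsf{cost}(S'',\Phi)\le\mathsf{cost}(S,\Phi)+23\eta\Lambda$.*

*Proof.* Take $S'$ from Lemma 4, so that $\mathsf{cost}(S',\Phi)\le2\Lambda$, and let $Y=S'\cap X_{\rm far}$. If $g\in C$ is nearest to $f$, then $D(x,g)\le2D(x,f)+D(x,C)$. Therefore
$$\theta_Y\le\mathsf{cost}(S',C)\le8\,\mathsf{cost}(S',\Phi)+2M\le18\beta\Lambda.$$
If $\theta_Y\ge\eta^2\Lambda$, then line 4 adds $\mathcal L_\Lambda$ to $\mathcal L$, and we take $S''=S'$.

Otherwise we take $S''=S_Y$. Let $Q$ be a component of $G-S_Y$, served by $g\in C$. Choose $y\in Q$ uniformly at random, and send $Q$ to the center of $\Phi$ nearest to $y$. A point $x\in Q$ is within $D(y,\Phi)+D(y,g)+D(x,g)$ of this center. By (1), the expected cost of $Q$ is at most
$$(1+\eta)\sum_{y\in Q}D^z(y,\Phi)+\frac8\eta\sum_{x\in Q}D^z(x,g).$$
The at most $m$ points of $S'\setminus S_Y$ lie outside $X_{\rm far}$. By Claim 4, each has $D^z(y,\Phi)\le\eta\Lambda/m$. Summing over $Q$, we get
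$$\mathsf{cost}(S_Y,\Phi)\le(1+\eta)\big(\mathsf{cost}(S',\Phi)+\eta\Lambda\big)+\frac{8\theta_Y}{\eta}\le\mathsf{cost}(S',\Phi)+12\eta\Lambda.\qquad∎$$

*Proof of Theorem 1.* If $\mathsf{cost}(S,\Phi)>0$, apply Lemma 5 with the smallest scale $\Lambda\ge\mathsf{cost}(S,\Phi)$. The loss is a factor of at most $1+46\eta\le1+\varepsilon$. If $\mathsf{cost}(S,\Phi)=0$, the lemma holds for arbitrarily small $\Lambda$. Since $\mathcal L$ is finite, some member has cost zero. Claim 2 gives the size and running time. ∎

### Extension to cannot-links and capacities

We now prove Theorem 2. Case (c) of Lemma 3 merges clusters, which is no longer allowed. We instead guess one weight function for each cluster. Identify the cluster indices with $\mathbb Z_k$.

First find a set $S_0$ of at most $m$ points and a consistent assignment $\chi_0$ on $X\setminus S_0$, ignoring cost. Without cannot-links, take $S_0=\emptyset$ and $\chi_0\equiv0$. For $k=2$, represent each cannot-link by an edge and each must-link by a path of two edges. We need at most $m$ vertices whose deletion makes this graph bipartite, where the middle vertex of a path can be exchanged for an endpoint. Such a set can be found in time $2^{O(m)}n^{O(1)}$ [RSV04]. If there is none, the instance is infeasible and we return the empty list.

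Let $H$ be the graph of all links on $X\setminus S_0$. In both cases, an assignment $\chi'$ on $H-S'$ is consistent exactly when $\chi'-\chi_0$ is constant on each component of $H-S'$.

Fix a consistent clustering $(S,\chi,\Phi)$ with cluster sizes $n_i$, and a scale $\Lambda$ that is at least its cost. Claim 3 and (5) still hold, with $f(x)=f_{\chi(x)}$. Guess the following:

- the set $S\cap S_0$ and the values of $\chi$ on $S_0\setminus S$, for which there are at most $3^m$ choices;
- for each $i$, the center $g_i\in C$ nearest to $f_i$, and the largest power of two $\nu_i\le\max\{n_i,1\}$.

Define
$$\omega_i(x)=\frac{D^z(x,C)}{M}+\Big\langle\frac{D^z(c(x),g_i)}{\Lambda}\Big\rangle+\frac1{\nu_i}.$$
By (5), we have $\sum_{x\notin S}\omega_{\chi(x)}(x)\le2+16\beta+2k\le\Gamma'$, where $\Gamma'=20\beta k$. Also $n_iD^z(f_i,g_i)\le4\beta\Lambda$. If $\omega_i(x)<1$, then $1<\nu_i\le n_i$, and so
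$$D^z(x,f_i)\le3\big(D^z(x,C)+D^z(c(x),g_i)+D^z(g_i,f_i)\big)\le12\beta\Lambda\,\omega_i(x). \tag{6}$$

For $b\in\mathbb Z_k$ and $x\notin S_0$, let $w_b(x)=\omega_{\chi_0(x)+b}(x)$. Add $1$ to this value if placing $x$ in cluster $\chi_0(x)+b$ violates a link to a point of $S_0\setminus S$. Run
$$\mathsf{Peel}\big(H,\ \{w_b/\Gamma'\}_{b\in\mathbb Z_k},\ m-|S\cap S_0|,\ \varepsilon/(24\beta\Gamma')\big),$$
and list the union of each output with $S\cap S_0$. With budget zero, the only output is $\emptyset$ and its excess is zero. As in Claim 2, varying $\Lambda$ produces only $O((k+m)^2\log n)$ distinct menus per guess. Lemma 2 now gives the bounds on size and time.

For the correct guess, $\chi-\chi_0$ takes a single value $b_K$ on each component $K$ of $H-S$. The set $S\setminus S_0$ and the functions $w_{b_K}/\Gamma'$ form a target. Take the output $S'$ given by Lemma 2. On each component $Q$ of $H-S'$, set $\chi'=\chi_0+b$, where $w_b$ is the function that attains $\mathsf{exc}(Q)$. On $S_0\setminus S$, set $\chi'=\chi$.

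Uncharged points keep their clusters, and the charged points have total unscaled weight at most $\varepsilon/(24\beta)<1$. This has three consequences:

- No charged point violates a link to $S_0\setminus S$, so $\chi'$ is consistent.
- By (6), the charged points cost at most $\varepsilon\Lambda/2$.
- A charged point in cluster $i$ weighs at least $1/\nu_i$. So the cluster gains at most $\varepsilon n_i$ points, and none if $n_i=0$.

Choosing $\Lambda$ as in the proof of Theorem 1 completes the proof of Theorem 2. For cost zero, we use the finiteness of the set of pairs $(S',\chi')$. ∎

### Limits of the reduction

We prove Theorem 3 by reduction from $m$-Clique. This problem is W[1]-hard and, under ETH, has no $f(m)n^{o(m)}$-time algorithm [CHKX06]. Let the input graph have $n_0$ vertices and $e$ edges, and let $m\ge4$. By adding isolated vertices, assume $n_0-m>e+\binom m2$.

Create a point for each vertex and each edge. Must-link all pairs of vertex points, and must-link each edge point to its two endpoints. After deleting a set $S$ of at most $m$ points, one *main* component contains all remaining vertex points. Every other component is a single edge point with both endpoints in $S$.

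*(a)* Place the vertex points at $0$ and the edge points at $1$ on the line, and let $F=\{0,1\}$. The main component is best served from $0$. So the cost is $e$ minus the number of edge points that are deleted or isolated.

If $S$ has $a$ vertex points, this number is at most $\binom a2+m-a$. By convexity, this is less than $\binom m2$ for $0\le a<m$. For $a=m$, the number equals $\binom m2$ exactly when $S$ is a clique. Thus the optimal cost decides $m$-Clique. It is an integer less than $n$, so a $(1+1/n)$-approximation determines it.

*(b)* Give the two centers capacities $n-m-\binom m2$ and $\binom m2$. At least $n-m$ points must be served, so the second center must be full. The main component is too large for it, so it serves $\binom m2$ edge points whose endpoints lie in $S$. Hence $S$ is a clique. Conversely, deleting an $m$-clique gives a feasible solution.

Without outliers, both problems are solved by a dynamic program over the components that records the load of the first center. ∎

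## 4 Conclusion and Open Problems

Outlier reductions do not require the points to be interchangeable. Under must-links, the components left by any $m$ outliers can be replaced by slightly larger sets, using a list of $\left(\frac{k+m}{\varepsilon}\right)^{O(m)}$ outlier sets that is computed without knowing the centers. The method extends to cannot-links for two clusters, and to capacities with a slack that Theorem 3 shows to be necessary.

Two questions remain. First, an enlarged set can absorb a small cluster entirely, so we do not handle lower bounds on cluster sizes or fairness constraints. Can these be combined with must-links if a $(1\pm\varepsilon)$ slack is allowed? Second, Theorem 3(a) shows that under ETH the exponent of $1/\varepsilon$ in the running time must be linear in $m$. Can the bound be improved to $(k/m+1/\varepsilon)^{O(m)}$, as is known without links?

## References

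- [AGK+04] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
- [AISX23] A. Agrawal, T. Inamdar, S. Saurabh, J. Xue. Clustering what matters: optimal approximation for clustering with outliers. *AAAI*, 2023.
- [ALLS24] A. Anand, E. Lee, J. Li, T. Saranurak. Approximating small sparse cuts. arXiv:2403.08983.
- [BGJK20] A. Bhattacharya, D. Goyal, R. Jaiswal, A. Kumar. On sampling based algorithms for $k$-means. *FSTTCS*, 2020.
- [BJK18] A. Bhattacharya, R. Jaiswal, A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory Comput. Syst.*, 2018.
- [CGKLL19] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019.
- [CHKX06] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.
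- [CLL09] J. Chen, Y. Liu, S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica*, 2009.
- [DGI23] R. Dabas, N. Gupta, T. Inamdar. FPT approximations for capacitated/fair clustering with outliers. arXiv:2305.01471.
- [FM06] U. Feige, M. Mahdian. Finding small balanced separators. *STOC*, 2006.
- [FNY+20] S. Forster, D. Nanongkai, L. Yang, T. Saranurak, S. Yingchareonthawornchai. Computing and testing small connectivity in near-linear time and queries via fast local cut algorithms. *SODA*, 2020.
- [GJK20] D. Goyal, R. Jaiswal, A. Kumar. FPT approximation for constrained metric $k$-median/means. arXiv:2007.11773.
- [GJL+24] L. Guo, C. Jia, K. Liao, Z. Lu, M. Xue. Near-optimal algorithms for instance-level constrained $k$-center clustering. arXiv:2401.12533.
- [GLL+19] A. Gupta, E. Lee, J. Li, P. Manurangsi, M. Włodarczyk. Losing treewidth by separating subsets. *SODA*, 2019.
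- [GT08] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
- [JK23] R. Jaiswal, A. Kumar. Clustering what matters in constrained settings. *ISAAC*, 2023. arXiv:2305.00175.
- [KSS10] A. Kumar, Y. Sabharwal, S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 2010.
- [LS10] M. Langberg, L. Schulman. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.
- [Mar06] D. Marx. Parameterized graph separation problems. *Theoret. Comput. Sci.*, 2006.
- [RSV04] B. Reed, K. Smith, A. Vetta. Finding odd cycle transversals. *Oper. Res. Lett.*, 2004.
- [WCRS01] K. Wagstaff, C. Cardie, S. Rogers, S. Schrödl. Constrained $k$-means clustering with background knowledge. *ICML*, 2001.
- [ZHF24] Z. Zhang, J. Huang, Q. Feng. Faster approximation schemes for (constrained) $k$-means with outliers. *MFCS*, 2024.
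- [ZPL+26] Z. Zhang, H. Peng, L. Liu, J. Huang, X. Li, Q. Feng. A more efficient reduction from outlier-aware to outlier-free $k$-median. *AAAI*, 2026.
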